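# Bandits with Probing: The Price of Pairwise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probing learner chooses up to $k$ of $n$ arms in every round and is paid their maximum. Its benchmark is the best single arm. Guan (2026) showed that if every $k$ arms are independent, the minimax regret has the order of the cost of searching for one good arm, even when only maxima are observed. We determine how far this assumption can be weakened. For pairwise independent arms, $2\le k\le n/2$ and $T\ge n^{12}$, the minimax regret is
$$\Theta\Bigl(\frac nk+\frac{n}{\sqrt{k\log T}}\Bigr),$$
with or without the winning label. It can therefore exceed the search cost by a polynomial factor, and it *decreases* with the horizon. Three-wise independence restores the search rate for every budget and horizon.

**Keywords:** probing, limited independence, minimax lower bounds, maximum-only feedback

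## 1 Introduction

In bandits with probing (Bhaskara et al., 2023), the maximum of several arms can exceed the reward of the best one. Guan (2026) proved that for independent arms this surplus covers the cost of learning. What remains is the *coverage law*
$$\Phi_{n,k}(T)=\frac{n-k}{n}\min\{T,n/k\}.$$
That result assumes that every $k$ arms are independent. Under arbitrary dependence, the regret grows like $\sqrt T$ even if the winning label is reported. We ask how much independence the coverage law needs.

Pairwise independence is the natural candidate, since it already gives $O(n)$ regret with two probes. We show that additional probes then reduce the regret only by about $\sqrt k$, rather than $k$. At $k=\lfloor n/2\rfloor$, the coverage law is $\Theta(1)$. The pairwise value is $\Theta(\sqrt{n/\log n})$ at $T=n^{12}$, and it returns to $\Theta(1)$ only at horizons exponential in $n$.

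**Two ways to pay.** In our hard family, the good arm is almost always near one, and each other arm is near one with a small probability $p$. Small sets expose the good arm, but pay a unit of regret for every $O(p^{-1}\log T)$ labels they rule out. Large sets see rare failures of the good arm as noise. Pairwise independence allows the other arms to rescue only a fraction $O(p)$ of these failures, so the noise yields little surplus. The two costs are $np/\log T$ and $n/(kp)$, and balancing them gives the rate (Section 3).

**Why this is the worst case.** We give a maximum-only learner whose guarantee holds for every joint law. It has bounded regret when the competing groups differ enough from the best arm, which three-wise independence ensures (Section 4). Under pairwise independence, failure of this condition makes the best arm easy to isolate by deleting random sets (Section 5).

*Table 1. Minimax regret with winner feedback for $2\le k\le n/2$ and $T\ge n^{12}$. The new rates also hold for maxima alone.*

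| Reward model | Rate | Source |
|---|---|---|
| $k$-wise independent | $\Theta(n/k)$ | Guan (2026) |
| Pairwise independent | $\Omega(n/k)$ and $O(n)$ | Guan (2026) |
| Arbitrary joint law | $\Theta(\sqrt{nT/k})$ | Guan (2026) |
| Pairwise independent | $\Theta(n/k+n/\sqrt{k\log T})$ | Theorem 1 |
| Three-wise independent | $\Theta(n/k)$ | Theorem 2 |

**Related work.** The closest work is Guan (2026), from which we take the pair-minus-singleton signal, the random core and a signed mirror inequality. Gravin and Wang (2024) found a separation between pairwise and three-wise independence for Myerson's auction. Pairwise independence has also been studied in prophet inequalities (Caragiannis et al., 2021; Abdallah and Wajc, 2026), where second-moment bounds on unions, as in Lemma 6, are a standard tool. These works concern approximation rather than regret. Simchowitz et al. (2016) use high-order dependence to hide a best *subset*, which is a different objective.

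Our learner combines Tsallis regularization (Zimmert and Seldin, 2021) with the quadratic correction of Steinhardt and Liang (2014) and Wei and Luo (2018). Repairing low-order marginals follows an idea of Alon et al. (2003). Deleting pools that test negative is classical in group testing.

## 2 Model and main results

The reward vectors $(X_1,\dots,X_n)\in[0,1]^n$ are i.i.d. over rounds. Put $W_S=\max_{i\in S}X_i$. In round $t$, the learner chooses a nonempty set $S_t$ of at most $k$ arms and earns $W_{S_t}$. Under $\mathsf{MaxOnly}$ it sees this value. Under $\mathsf{BestProbe}$ it also sees the winning label, with ties resolved by a fixed order.

**Regret.** Fix an arm $\star$ of largest mean, and write $X=X_\star$, $\mu=\mathbb EX$ and $v=\operatorname{Var}X$. The regret is $R_T=T\mu-\mathbb E\sum_{t\le T}W_{S_t}$. As in Guan (2026), it may be negative. Let $\mathcal V^{\mathsf F}_r(T)$ be its minimax value under feedback $\mathsf F$, over laws in which every $r$ arms are independent. Policies may use $T$ unless they are called anytime. All implied constants are universal.

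**Theorem 1 (The pairwise law).** *Let $2\le k\le n/2$. For $T\ge n^{12}$,*
$$\mathcal V_2^{\mathsf{BestProbe}}(T)\asymp\mathcal V_2^{\mathsf{MaxOnly}}(T)\asymp\frac nk+\frac n{\sqrt{k\log T}}.$$
*One anytime $\mathsf{MaxOnly}$ policy has regret $O(n/k+n/\sqrt{k\log n})$ for every pairwise independent law and every $T\ge1$.*

Taking $T=n^{12}$ shows that the last bound is the optimal horizon-free guarantee. In this range of budgets, pairwise independence gives horizon-free regret $O(n/k)$ exactly when $k=O(\log n)$.

**Theorem 2 (Three-wise independence suffices).** *For all $2\le k<n$ and $T\ge1$,*
$$\mathcal V_3^{\mathsf{BestProbe}}(T)\asymp\mathcal V_3^{\mathsf{MaxOnly}}(T)\asymp\Phi_{n,k}(T).$$
*The upper bound is attained by an anytime policy.*

**The search bound.** Guan (2026, Theorem 1) proves the lower bound $\Phi_{n,k}(T)/2$ for fully independent arms. Hence, for both channels and every $r$,
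$$\mathcal V_r^{\mathsf F}(T)\ge\tfrac12\Phi_{n,k}(T).\tag{2.1}$$

Section 3 proves the lower bound of Theorem 1, Section 4 proves Theorem 2, and Section 5 proves the remaining upper bounds. We do not determine the pairwise value for $k>n/2$ or at each horizon below $n^{12}$. Constants are not optimized.

## 3 Pairwise independence hides a good arm

Put
$$p=\sqrt{\frac{\log T}{k}},\qquad H=\Bigl\lfloor\frac{10^{-4}n}{kp}\Bigr\rfloor .$$
If $p>1/32$ or $H=0$, then (2.1) gives the required lower bound. Otherwise $n\ge10^4$ and $1/n\le p\le1/32$. We show that every $\mathsf{BestProbe}$ policy then has regret at least $H/8$ on some pairwise independent law.

### 3.1 The hard family

Set $\Delta=H/T$, $\beta=\Delta/(32p)$ and $\varepsilon=1/(16T)$, so that $\beta+\Delta\le n/T$. Let $\lambda=(1-p-1/n,\ p,\ 1/n)$ be a law on $\{0,1,2\}$. Given a hidden label $q$, each round draws a type and a state $Z\in\{0,1,2\}^n$.

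- A *crash* has probability $\beta$. Here $Z_q=0$, and all other coordinates equal one common draw from $\lambda$.
- A *bonus* has probability $\Delta$. Here $Z_q=2$, and all other coordinates are zero.
- All remaining rounds are *normal*.

Normal rounds repair the dependence created by the other two types. Let $\nu$ be the measure on states contributed by crashes and bonuses. Put $\psi(a,b)=\mathbf 1\{a=b\}/\lambda_a-1$ and
$$g(z)=\int\Bigl[1+\sum_i\psi(z_i,y_i)+\sum_{i<j}\psi(z_i,y_i)\psi(z_j,y_j)\Bigr]\nu(dy).$$
Since $|\psi|\le n$, we have $|g|\le n^5/T\le 1/2$. A round is normal with state $z$ with probability $(1-g(z))\lambda^{\otimes n}(z)$.

States $0,1,2$ give rewards $0,1-\varepsilon,1$, with one exception: in a normal round with $Z_q=0$, arm $q$ has reward $1-2\varepsilon$.

**Lemma 3.** *This defines a probability law with pairwise independent rewards.*

*Proof.* Each $\psi(\cdot,b)$ has $\lambda$-mean zero, and $\lambda_a(1+\psi(a,b))=\mathbf 1\{a=b\}$. Thus $g\lambda^{\otimes n}$ and $\nu$ have the same two-coordinate marginals. The nonnegative measure $(1-g)\lambda^{\otimes n}+\nu$ therefore has all such marginals equal to $\lambda\otimes\lambda$.

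This settles pairs that exclude $q$. For $i\ne q$, the state $Z_i$ is independent of $Z_q$ and has law $\lambda$ given a crash. Crashes are contained in $\{Z_q=0\}$, so $Z_i$ is independent of each of the four level sets of $X_q$. ∎

### 3.2 Misses and noise

Call a round a *miss* if it is normal and all selected states are zero. The *censored* channel reports the symbol "miss" on these rounds and the true feedback otherwise. Outside misses, the exceptional reward $1-2\varepsilon$ never wins.

For an action $S$, let $\mathsf N_S$ be the censored outcome law of a normal round with $Z\sim\lambda^{\otimes n}$. It does not depend on $q$. The reference law $Q_S$ reports value zero with probability $\zeta=\beta\lambda_0+\Delta$, and otherwise draws from $\mathsf N_S$. Let $P_{q,S}$ be the true censored law.

**Lemma 4 (Censored information).** *For every action $S$,*
$$\operatorname{KL}(Q_S\Vert P_{q,S})\le64p\Delta\,\mathbf 1\{q\in S\}+32n^{10}/T^2 .$$

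*Proof.* We use $\operatorname{KL}(Q\Vert P)\le\sum_o(P(o)-Q(o))^2/P(o)$.

Value zero has probability exactly $\zeta$ when $q\notin S$. When $q\in S$, its probability is $\beta\lambda_0$, or $\beta$ if $S=\{q\}$. Both are at least $\beta/2$ and within $\Delta$ of $\zeta$. This outcome then contributes at most $2\Delta^2/\beta=64p\Delta$.

For any other outcome $o$, let $\nu(o)$ be the mass it receives from crashes and bonuses. Then
$$P(o)\ge\tfrac12\mathsf N_S(o),\qquad |P(o)-Q(o)|\le\frac{2n^5}{T}\mathsf N_S(o)+\nu(o).$$
If $\nu(o)>0$, then either the value is one, or it is $1-\varepsilon$ and the winner is first or second in the tie order on $S$. In both cases $\mathsf N_S(o)\ge1/(4n)$, because $\lambda_0\ge1/2$ and $(1-1/n)^{|S|}\ge1/2$. The nonzero outcomes and misses together contribute at most $16n^{10}/T^2+16n^3/T^2$. ∎

**Proof of the lower bound in Theorem 1.** Run the policy on the censored channel, passing it the all-zero feedback at each miss. Let $\tau_q$ be the first miss by time $T$ whose action contains $q$, with $\tau_q=\infty$ if there is none. The censored and true runs agree until then. Define
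$$\Lambda_q=\min\Bigl\{H,\ \sum_{t\le T,\ t<\tau_q}\bigl(\mathbf 1\{t\text{ is a miss}\}+\Delta\mathbf 1\{q\notin S_t\}\bigr)\Bigr\}.$$

Against arm $q$, a miss or bonus costs at least $1-2\varepsilon$ when $q$ is omitted. A crash with a nonzero common draw gains at most one, and any other round gains at most $2\varepsilon$. Such crashes have probability at most $2p\beta=\Delta/16$. Hence
$$R_T\ge\mathbb E_q\Lambda_q-H/16-1/8.\tag{3.1}$$

Under the reference law, an action with more than $2p^{-1}\log T=2kp$ arms misses with probability at most $T^{-2}$. With probability at least $1-1/T$, the first $H$ missed actions therefore cover at most $2kpH\le n/5000$ labels.

For any label $q$ outside their union, either $H$ misses precede $\tau_q$, or $\tau_q=\infty$. In both cases $\Lambda_q\ge\Delta\sum_{t\le T}\mathbf 1\{q\notin S_t\}$. Every action omits at least half the labels, so
$$\frac1n\sum_q\mathbb E_Q\Lambda_q\ge\Bigl(1-\frac1T\Bigr)\Bigl(\frac12-\frac1{5000}\Bigr)H\ge\frac{3H}8.$$

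By Lemma 4 and the chain rule, the divergence between the censored transcripts, averaged over $q$, is at most $64pHk/n+32n^{10}/T<1/128$. Pinsker's inequality bounds their average total variation by $1/16$. Since $0\le\Lambda_q\le H$, inequality (3.1) gives average regret at least $H/4-1/8\ge H/8$. Together with (2.1), this proves the bound. ∎

## 4 Learning from maxima without independence

Let $Y_1,\dots,Y_m\in[0,1]$ be virtual arms with an arbitrary joint law, and suppose that $Y_q\ge X$ for some $q$. In our applications they are maxima of sets, one of which contains $\star$. Put
$$e_j=\mathbb E|Y_j-X|,\qquad \sigma_j=\mathbb E(Y_j-X)_+,\qquad\sigma=\max_j\sigma_j .$$
For a parameter $\kappa\ge1$, call the virtual arms *separated* if at least one of the following holds:

- $e_j\ge v/\kappa$ for every $j\ne q$;
- $\sigma\ge v/\kappa$;
- $Y_j\ge X$ for every $j$.

### 4.1 A three-round rule

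Set $\alpha=10^{-4}/\kappa$ and $\eta=\alpha/(20\sqrt m)$. Let $D_\Psi$ be the Bregman divergence of $\Psi(u)=-2\sum_j\sqrt{u_j}$. To update a probability vector $y$ with a gain estimate $h$, minimize over the simplex:
$$y^+=\arg\min_u\{\eta\langle g,u\rangle+D_\Psi(u,y)\},\qquad g_j=-h_j+4\eta\sqrt{y_j}\,h_j^2.\tag{4.1}$$

**Algorithm 1.** Start with uniform vectors $y$ and $z$, and repeat the following packet.

1. Call $j$ *heavy* if $y_j\ge1/(25m)$ and *light* otherwise. Let $\pi$ and $\pi'$ be $y$ conditioned on the heavy and light arms, with $\pi'$ uniform if no arm is light. Put $\rho_j=(z_j+\pi'_j+1/m)/3$.
2. Independently draw $A,A'\sim\pi$ and $J\sim\rho$. Probe $\{A\}$, $\{A'\}$ and $\{A,J\}$, obtaining $V_1,V_2,V_3$.
3. Put $f_j=\mathbf 1\{J=j\ne A\}(V_3-V_1)/\rho_j$. For light $j$, put $h_j=f_j$. For heavy $j$, put $h_j=\mathbf 1\{A'=j\ne A\}(V_2-V_1)/\pi_j$.
4. Using (4.1), update $y$ with $h$ and $z$ with $f$.

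The vector $y$ learns a good anchor $A$, and $z$ learns a partner that adds surplus to it. At the start of a packet, write
$$D=\mu-\sum_a\pi_a\mathbb EY_a,\qquad\gamma_j=\sum_a\pi_a\mathbb E(Y_j-Y_a)_+,\qquad\Gamma=\langle\rho,\gamma\rangle.$$
The packet has conditional regret $3D-\Gamma$, and $V_3-V_1$ has conditional mean $\Gamma$. Since $\rho_j\ge1/(3m)$ and a pair has mean at most $\mu+2\sigma$,
$$\gamma_j\le3m\Gamma,\qquad\Gamma\le D+2\sigma.\tag{4.2}$$

**Theorem 5 (A guarantee for every joint law).** *At every horizon $T$, Algorithm 1 satisfies*
$$R_T\le O(\kappa m)-\frac{T\sigma}{75m}+Tv\,\mathbf 1\{\text{not separated}\}.$$

The proof is in Appendix A.

### 4.2 A third independent arm restores coverage

For a level $x\in[0,1]$, define
$$F=\mathbb P(X\le x),\quad p_i=\mathbb P(X_i>x),\quad w_S=\mathbb P(W_S>x),\quad\theta_S=\mathbb P(W_S>x\mid X\le x).$$
Integrals are over $x$, and levels with $F=0$ can be ignored. Put
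$$U=\int F(1-F),\qquad\sigma_0=\max_i\mathbb E(X_i-X)_+.$$
For an independent copy $X'$ we have $U=\frac12\mathbb E|X-X'|$. Thus $v\le U$ and $\mathbb E(X-\mu)_+\le U$.

**Lemma 6 (Level inequalities).** *Let the arms be pairwise independent, $\star\notin S$ and $1\le|S|\le k$. Then*
$$F(1-F)\le Fw_S+\mathbb P(W_S\le x<X),\tag{4.3}$$
$$\theta_S\ge\max_{i\in S}p_i\ge w_S/|S|,\qquad\theta_S\ge Fw_S/2,\tag{4.4}$$
$$U\le\mathbb E|W_S-X|+k\sigma_0.\tag{4.5}$$
*Under three-wise independence, $\theta_S\ge w_S/2$.*

*Proof.* Inequality (4.3) follows from $\mathbb P(W_S\le x<X)\ge(1-F-w_S)_+$. Integrating it gives (4.5), because $w_S\le\sum_{i\in S}p_i$ and $\int Fp_i=\mathbb E(X_i-X)_+$.

Conditioning on $X\le x$ preserves each $p_i$, which gives the first part of (4.4). Let $N$ count the arms of $S$ above $x$, and let $b=\mathbb EN$. Its conditional mean is $b$, and its conditional second moment is at most $(b+b^2)/F$. Under three-wise independence, that moment is at most $b+b^2$. Cauchy–Schwarz and $b/(1+b)\ge w_S/2$ give the remaining claims. ∎

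For a singleton, $\theta_S=w_S$, so integrating (4.3) gives $v\le\mathbb E|X_i-X|$. The original arms are thus separated with $\kappa=1$, and Algorithm 1 on them has
$$R_T\le O(n)-T\sigma_0/(75n).\tag{4.6}$$

**Proof of Theorem 2.** Guan (2026, Section 4) constructs a random core $K$ and a partition of its complement into $m$ groups, such that $K$ with any two groups has at most $k$ labels and
$$\mathbb P(\star\notin K)\le3(n-k)/n,\qquad m\,\mathbb P(\star\notin K)\le9(n-k)/k.$$
Run Algorithm 1 with $\kappa=2$ on $Y_j=W_{K\cup G_j}$. If $\star\in K$, the regret is nonpositive. Otherwise (4.3) and $w_S\le2\theta_S$ give $v\le2e_j$ for $j\ne q$, so the virtual arms are separated. Therefore
$$R_T\le\mathbb P(\star\notin K)\min\{T,O(m)\}=O(\Phi_{n,k}(T)).$$
The lower bound is (2.1). ∎

## 5 When separation fails, deletion succeeds

Assume pairwise independence and $k\le n/2$. By (4.6), we may assume that $k$, and hence $n$, exceeds a large universal constant. For an integer $L\ge n^{1/100}$ chosen below, set
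$$\phi=L^{-6},\qquad\kappa=\max\Bigl\{1000,\sqrt{\frac k{\log L}}\Bigr\},\qquad s=\Bigl\lfloor\min\Bigl\{\frac k{3200},\frac{\kappa\log L}{64}\Bigr\}\Bigr\rfloor .$$
Use a uniform permutation to split the labels into $m=\lceil n/\lfloor k/4\rfloor\rceil$ groups $G_j$ of size at most $k/4$. Our target is regret $O(\kappa m)$. Since $\kappa\log L\ge k/\kappa$, we have $n/s=O(\kappa m)$.

We will run Algorithm 1 on sets $G_j\cup K$, where $|K|\le k/2$ and $K$ may be empty. These virtual arms have $\sigma\ge\sigma_0$. If they are not separated, then $\star\notin K$, and (4.5) gives
$$v\le U\le2k\sigma_0.\tag{5.1}$$

### 5.1 A level that exposes the best arm

Say that $\star$ is *exposed* if $v\le4\phi$, every group has $\mathbb E(W_{G_j}-X)_+\le v$, and some level $x_0$ satisfies
$$F(x_0)\le\phi,\qquad p_i(x_0)\le4/\kappa\quad(i\ne\star).$$
This property depends only on the law and the partition.

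Let $\omega(x)=\mathbb E[X\mid X>x]-\mathbb E[X\mid X\le x]\in[0,1]$, with $\omega=0$ if $F\in\{0,1\}$. Since $\omega F(1-F)=\operatorname{Cov}(X,\mathbf 1\{X>x\})$,
$$\int\omega F(1-F)=v,\qquad\omega F(1-F)\le U.\tag{5.2}$$

**Lemma 7 (Separated or exposed).** *Let $\mathcal E$ be a set of levels with $\int_{\mathcal E}\omega F(1-F)\le v/4$. Suppose that*
$$\omega w_S\le\tfrac\kappa2\,\theta_S\tag{5.3}$$
*for every $S=G_j\cup K$ omitting $\star$ and every $x\notin\mathcal E$ with $F(x)>\phi$. Then the sets $G_j\cup K$ are separated, or $\star$ is exposed.*

*Proof.* Suppose they are not separated. Then $\sigma<v/\kappa$, and some such $S$ has $\mathbb E|W_S-X|<v/\kappa$. By (4.3) and (5.3), the levels outside $\mathcal E$ with $F>\phi$ contribute at most $\frac\kappa2\mathbb E|W_S-X|<v/2$ to the integral in (5.2). Hence $\int_{\{F\le\phi\}}F>v/4$, and in particular $v<4\phi$.

For each $i\neq\star$, we have $\int Fp_i\le\sigma<v/\kappa$. Some level with $F\le\phi$ must therefore have $p_i\le4/\kappa$. Take $x_0$ to be the largest of these $n-1$ levels. ∎

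### 5.2 A guarded search

A search with target size $d\in\{1,2s\}$ proceeds as follows.

1. Probe every group 400 times. Let $\hat\mu$ be the largest of the $m$ sample minima, and put $\mathcal A=[n]$.
2. While $|\mathcal A|>d$, run a *stage*. Probe up to $L$ independent uniform subsets of $\mathcal A$ of size $\min\{s,\lfloor|\mathcal A|/2\rfloor\}$, stopping at the first value at most $\hat\mu-2/L$. Then delete from $\mathcal A$ a probed set with the smallest value in this stage.
3. Return $\mathcal A$.

The number of stages is deterministic. It is at most $n/s$ for $d=2s$, and at most $n/s+\lceil\log_2n\rceil$ for $d=1$. Let $B$ be this number plus $400m$. We use $d=1$ only when $L\le n$, in which case $\kappa m\ge\sqrt{n/\log n}$. So $B=O(\kappa m)$ in both uses.

To limit the cost, run a fresh copy of Algorithm 1 on the groups for $LB$ rounds, and follow each round with one search round. Abort the search, returning $\varnothing$, if its cumulative reward falls more than $5B$ behind that of Algorithm 1. Once the search ends, its slots repeat the preceding action and discard the feedback.

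The reward deficit while searching is at most $5B+1$, and later differences have mean zero. By Theorem 5, given the partition, every deterministic initial segment of these $2LB$ rounds has regret at most
$$O(\kappa m)+2LBv\,\mathbf 1\{\text{the groups are not separated}\}.\tag{5.4}$$

**Lemma 8 (Recovery).** *If $\star$ is exposed, the union of the outputs of 400 independent guarded searches contains $\star$ with probability at least $1-n^{-4}$.*

The proof is in Appendix B.

### 5.3 The anytime policy

Take $L=\lceil n^{1/100}\rceil$ and $d=1$. Perform 400 guarded searches, let $K$ be the union of their outputs, and then run Algorithm 1 on the sets $G_j\cup K$. The next lemma, proved in Appendix C, verifies (5.3).

**Lemma 9 (Random groups).** *For this $L$ and any fixed level with $F>\phi$, with probability at least $1-n^{-4}$ every group $G$ omitting $\star$ satisfies $w_G\le\kappa\theta_G/10$.*

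**Proof of the anytime bound in Theorem 1.** Let $\mathcal E$ be the set of levels with $F>\phi$ at which this conclusion fails. By Fubini and Markov, $\int_{\mathcal E}\omega F(1-F)\le v/4$ with probability at least $1-4n^{-4}$. Call such a partition *regular*.

For every $K$ of at most 400 arms, (4.4) gives
$$w_S\le(\kappa/10+400)\theta_S\le\kappa\theta_S/2$$
for the sets and levels in Lemma 7. That lemma thus applies to every such $K$ on a regular partition.

With $K=\varnothing$, it gives
$$v\,\mathbb P(\text{the groups are not separated})\le4\phi+4n^{-4}\le1/L.$$
By (5.4), the searches cost $O(\kappa m)$.

On a regular partition, the final sets can fail to be separated only if $\star$ is exposed and the searches lose it. The total failure probability is at most $5n^{-4}$. Theorem 5 and (5.1) bound the regret of any $t$ rounds of the final phase by
$$O(\kappa m)+t\sigma_0\Bigl(\frac{10k}{n^4}-\frac1{75m}\Bigr)\le O(\kappa m).\qquad∎$$

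The last step uses the signed definition of regret: surplus on successful runs offsets the rare failed runs.

### 5.4 A known horizon permits larger deletions

For $n^{12}\le T\le n^{100}$, the anytime bound already has the required order. For $T>n^{100}$, take $L=\lfloor T^{1/100}\rfloor\ge n$ and $d=2s$.

First run Algorithm 1 on the groups for $N=L^{40}$ packets. Let $\hat\Gamma$ and $\bar\Gamma$ be the averages of $V_3-V_1$ and $\Gamma$ over these packets. Azuma's inequality gives
$$\mathbb P(|\hat\Gamma-\bar\Gamma|>L^{-12})\le T^{-2}.\tag{5.5}$$

- If $\hat\Gamma\ge2L^{-12}$, *fall back* to the policy in (4.6).
- Otherwise draw $a$ from the average of the $N$ anchor laws $\pi$, and perform 400 guarded searches. Let $K$ be the union of $G_a$ and their outputs, and run Algorithm 1 on the sets $G_j\cup K$.

Here $|K|\le k/4+800s\le k/2$. In either branch, the last phase begins by round $L^{41}$ and lasts at least $T/2$ rounds.

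**Proof of the known-horizon upper bound in Theorem 1.** Suppose first that $\sigma_0\ge L^{-9}$. In the fallback branch, (4.6) bounds the last phase by $-L^{80}$.

In the other branch, outside the event in (5.5), we have $\bar\Gamma\le3L^{-12}$. Let $Y_j$ be the maximum of the group containing an arm that attains $\sigma_0$. Averaging over $a$ and using (4.2),
$$\mu+\sigma_0\le\mathbb E\max\{Y_q,Y_j\}\le\mathbb EY_a+6m\bar\Gamma\le\mathbb EY_a+\sigma_0/2.$$
Every action of the last phase contains $G_a$, so this phase has regret at most $-T\sigma_0/4\le-L^{80}$. The earlier rounds and the exceptional event cost at most $L^{41}+1$. The total regret is negative.

Now suppose that $\sigma_0<L^{-9}$. If the final sets $G_j\cup K$ are not separated, (5.1) gives $U\le L^{-8}$. Then (5.3) holds with $\mathcal E=\varnothing$:

- where $F\ge1/2$, (4.4) gives $w_S\le4\theta_S$;
- where $\phi<F<1/2$, (5.2) gives $\omega\le2U/\phi\le1/k$, while $w_S\le k\theta_S$.

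By Lemmas 7 and 8, the policy enters a non-separated last phase with probability at most $n^{-4}$. Combining Theorem 5, (4.6), (5.1) and (5.4) yields
$$R_T\le O(\kappa m)+L^{42}\sigma_0+O(n)\,\mathbb P(\text{fallback})-\frac{T\sigma_0}{300n}.\tag{5.6}$$

In the initial phase, $\sigma\le k\sigma_0$, and (4.2) gives $3D-\Gamma\ge2\Gamma-6\sigma$. Theorem 5 and (5.1) then imply $\mathbb E\bar\Gamma=O(\kappa m/N+k\sigma_0)$. By (5.5), Markov's inequality and $\kappa m=O(n)$,
$$n\,\mathbb P(\text{fallback})\le nT^{-2}+nL^{12}\,\mathbb E\bar\Gamma=O(1+L^{14}\sigma_0).$$
The negative term in (5.6) absorbs all positive multiples of $\sigma_0$. Thus $R_T\le O(\kappa m)=O(n/k+n/\sqrt{k\log T})$. ∎

## References

- S. Abdallah and D. Wajc. Price of ignorance in pairwise-independent prophet inequalities. arXiv:2612.01408, 2026.
- N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 2003.
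- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.
- I. Caragiannis, N. Gravin, P. Lu and Z. Wang. Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching. *WINE*, 2021.
- N. Gravin and Z. Wang. On robustness to $k$-wise independence of optimal Bayesian mechanisms. arXiv:2409.08547, 2024.
- Y. Guan. Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248, 2026.
- M. Simchowitz, K. Jamieson and B. Recht. Best-of-$K$ bandits. *COLT*, 2016.
- J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*, 2014.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

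## Appendix A. The three-round regret certificate

We prove Theorem 5.

**The corrected update.** The signed mirror inequality (Guan, 2026, Appendix D.1) states that if $\eta\sqrt{y_j}g_j\ge-1/2$ for all $j$, then every $u$ in the simplex satisfies
$$\langle y-u,g\rangle\le\frac{D_\Psi(u,y)-D_\Psi(u,y^+)}\eta+2\eta\sum_jy_j^{3/2}g_j^2.$$
If $\eta\sqrt{y_j}|h_j|\le1/10$, the vector in (4.1) meets this condition and has $2g_j^2\le4h_j^2$. The quadratic correction then cancels the last sum. Telescoping over packets from the uniform vector gives, for each $j$,
$$\sum_t\bigl(h_{t,j}-\langle y_t,h_t\rangle\bigr)\le P+4\eta\sum_t\sqrt{y_{t,j}}\,h_{t,j}^2,\qquad P=\frac{2\sqrt m}\eta=O(\kappa m).\tag{A.1}$$
The same holds for $(z,f)$.

The denominator of $h_j$ is at least $\frac15\sqrt{y_j/m}$. For heavy arms this follows from $\pi_j\ge y_j$, and for light arms from $\rho_j\ge1/(3m)$. Also $\rho_j\ge\frac23\sqrt{z_j/m}$. Thus $\eta\sqrt{y_j}|h_j|$ and $\eta\sqrt{z_j}|f_j|$ are at most $\alpha/4$, so (A.1) applies.

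**Moments.** Condition on the start of a packet, and put $\bar e=\langle\pi,e\rangle$. We have $\mathbb Ef_j=\gamma_j$ and $\langle z,\gamma\rangle\le3\Gamma$.

For heavy $j$, $\mathbb Eh_j=\mathbb EY_j-\sum_a\pi_a\mathbb EY_a$, and these terms cancel in $\langle y,\mathbb Eh\rangle$. For light $j$, $\mathbb Eh_j=\gamma_j$ is at least the same difference. The light mass is at most $1/25$, so
$$\mathbb Eh_q\ge D+\sigma_q,\qquad\langle y,\mathbb Eh\rangle\le3\Gamma/25.$$

For second moments, compare each observed value with $X$ in its own round, using
$$|\max\{Y_a,Y_j\}-X|\le|Y_a-X|+(Y_j-X)_+.$$
Given $A=a$ and $J=j$, this gives $\mathbb E(V_3-V_1)^2\le3(2e_a+\sigma_j+2v)$. The same bound with $j=q$ holds for $V_2-V_1$ given $A=a$ and $A'=q$. Coordinate $j$ of both estimators vanishes when $A=j$. Hence, with $M_j=6\bar e+3\sigma_j+6(1-\pi_j)v$,
$$4\eta\sqrt{z_j}\,\mathbb Ef_j^2\le\alpha M_j,\qquad4\eta\sqrt{y_q}\,\mathbb Eh_q^2\le\alpha M_q.$$

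**Combining the learners.** Write $[\cdot]$ for an expected sum over $N$ packets. From (A.1),
$$[D+\sigma_q]\le\tfrac3{25}[\Gamma]+P+\alpha[M_q],\tag{A.2}$$
$$[\gamma_j]\le3[\Gamma]+P+\alpha[M_j].\tag{A.3}$$
Since $Y_q\ge X$, we have $\gamma_q\ge(\bar e+D)/2$. Add (A.2) to $1/25$ times (A.3) with $j=q$, and use $\alpha\le10^{-4}$:
$$1.02[D]+0.019[\bar e]\le0.24[\Gamma]+1.04P+6.24\alpha[(1-\pi_q)v].$$
With $\Xi=\bar e+3\Gamma$, it follows that
$$R_{3N}=[3D-\Gamma]\le4P+\frac{[(1-\pi_q)v]}{500\kappa}-\frac{[\Xi]}{20}.\tag{A.4}$$

Let $j$ attain $\sigma$. Then $\gamma_j\ge\sigma-\bar e$, so (4.2) gives $\Xi\ge\sigma/m$. This proves the bound for $3N$ rounds when the arms are not separated. It remains to treat the three forms of separation.

- If $e_a\ge v/\kappa$ for all $a\ne q$, then $(1-\pi_q)v/\kappa\le\Xi$.
- If $\sigma\ge v/\kappa$, then (A.3) for this $j$ gives $[v/\kappa]\le[\sigma]\le2P+2[\Xi]$.

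In both cases, (A.4) yields $R_{3N}\le5P-N\sigma/(25m)$. Finally, if all $Y_a\ge X$, no round has positive regret and $R_{3N}\le-N\sigma/(3m)$. An incomplete packet adds at most two to the regret. ∎

## Appendix B. The search retains an exposed arm

We prove Lemma 8. Exposure gives $\mathbb E(W_{G_j}-\mu)_+\le v+\sqrt v\le3L^{-3}$. By the inequalities of Markov and Chebyshev,
$$\mathbb P(|\hat\mu-\mu|>1/L)\le n(3L^{-2})^{400}+400vL^2=O(L^{-4}).$$
Condition on $|\hat\mu-\mu|\le1/L$, and first consider the search without its guard.

Take a stage with $\star\in\mathcal A$ and subset size $b$. In each round, with probability at least $1/2$, at most $8|\mathcal A|/\kappa$ other candidates exceed $x_0$. The random subset omits $\star$ with probability at least $1/2$. Given these events, each of its $b$ labels is drawn from at least $|\mathcal A|/2$ remaining candidates. The probe therefore has value at most $x_0$ with probability at least
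$$\tfrac14(1-16/\kappa)^s\ge\tfrac14e^{-32s/\kappa}\ge\tfrac14L^{-1/2}.$$
Except with probability $ne^{-\sqrt L/4}$, every such stage deletes a set whose value is at most $\max\{x_0,\mu-1/L\}$.

A probe containing $\star$ has a value this low with probability at most $\phi+vL^2\le5L^{-4}$. The expected number of probes containing $\star$ is at most $L\sum_{\text{stages}}b/|\mathcal A|\le L\log n$. Since $n\le L^{100}$, the search deletes $\star$ with probability $O(L^{-2})$.

It remains to check the guard. Within a stage, every value except the last exceeds $\mu-3/L$. The search's total shortfall below $\mu$, including step 1, is therefore at most $4B$. Each reward $W$ of Algorithm 1 has $\mathbb E(W-\mu)_+\le6L^{-3}$, so its total excess over $\mu$ is at most $B$ except with probability $6L^{-2}$. When both bounds hold, the guard does not abort.

One search thus fails with probability $O(L^{-2})\le1/L$. All 400 fail with probability at most $L^{-400}\le n^{-4}$. ∎

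## Appendix C. Conditional correlations in a random group

We prove Lemma 9. If $\kappa\ge20/\phi$, the claim follows from (4.4). Otherwise $k\le\kappa^2\log L\le400L^{12}\log L$, so $k^3/\phi\le\sqrt n$ for large $n$.

For $i\ne\star$ with $0<p_i<1$, put
$$\xi_i=\frac{\mathbf 1\{X_i>x\}-p_i}{\sqrt{p_i(1-p_i)}},\qquad C_{ij}=\mathbb E[\xi_i\xi_j\mid X\le x].$$
The $\xi_i$ are orthonormal, so $0\preceq C\preceq I/F$. Each is independent of $X$, so $C$ is their conditional correlation matrix. In particular,
$$\sum_jC_{ij}^2\le C_{ii}/F\le1/\phi.$$

Join distinct $i,j$ when $C_{ij}>1/k$. This graph has maximum degree at most $k^2/\phi$. The probability that some arm shares its group with ten neighbors is at most
$$n(k^2/\phi)^{10}(k/n)^{10}\le n^{-4}.$$

Outside this event, the positive entries in each row of $C$, restricted to a group, sum to at most $1+9+1=11$. Let $N$ count the arms above $x$ in a group $G$ omitting $\star$, and let $b=\sum_{i\in G}p_i$. Conditional on $X\le x$, this count has mean $b$ and variance at most $11b$. Cauchy–Schwarz gives $\theta_G\ge b/(b+11)\ge w_G/12$. Since $\kappa/10\ge12$, the lemma follows. ∎
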